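\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{{\rm T}}
\newcommand{\bs}{\backslash}
\newcommand{\eL}{\epsilon_{\rm LOO}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Accelerated cross validation in LASSO and its short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obuchi and Kabashima proposed to compute the leave-one-out cross validation
error of LASSO from a single fit. We give a short proof of their formula and of
its large-size form. First, we express each ordinary residual exactly as the
integral of a leverage along a segment whose length is the leave-one-out
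residual. Second, we use a rotation and a dilation of the data to show that the
integrand is almost constant. For $M$ observations and a proportional number of
variables, both formulas then hold term by term with error
$O(M^{-1/2}\log^5M)$. The design is Gaussian with any nonsingular correlation
matrix, the noise is Gaussian, and no ridge term or sparsity condition is
needed. The proof uses neither the exact asymptotics of LASSO nor any stability
of its active set. Finally, we deduce the relation between the cross validation
error and the mean squared error.
\end{abstract}

\section{Introduction}

A rule inferred from data is judged by how well it predicts data that it has not
seen. Leave-one-out (LOO) cross validation (CV) makes this test possible without
new measurements, at the price of one fit for each observation~\cite{Stone}. For
least squares the price need not be paid. The LOO residual equals the ordinary
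residual divided by one minus the leverage~\cite{Allen}, and replacing the
leverages by their mean gives generalized CV~\cite{CW}.

In sparse modeling the fit is nonlinear, and these identities are lost. For
LASSO~\cite{Tib96}, Obuchi and Kabashima~\cite{OK} argued by the cavity method
that they reappear in large systems, if the leverages are computed from the
active columns. Their derivation keeps the active set fixed when an observation
is removed. As they point out, the active set does change, so a proof has to
explain why the answer is nevertheless right.

Rigorous work has followed two routes. The first assumes curvature of the
objective. After the smooth case~\cite{RM}, penalties containing a ridge term
were treated by counting changes of the active set~\cite{AZRM,Lin}, and strongly
convex penalties by Gaussian integration by parts~\cite{BelI,BelII}. These
comparisons with the exact LOO error exclude LASSO itself. The second route goes
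through the exact asymptotics of LASSO, obtained from message passing or the
Gaussian min-max theorem~\cite{BM,MM,CMW}. Building on these, Zhu and
Jiang~\cite{ZJ} show that the LOO and generalized CV errors have the same limit
for independent Gaussian entries. Bellec's observation that rotation invariance
makes the leverages nearly equal~\cite[Proposition 2.1]{BelI} then leads to the
formula of~\cite{OK}.

Here we keep Bellec's observation and replace the rest by a direct argument.
Removing an observation has the same effect as moving its response along a
segment. At most points of the segment, the leverage is close to the number of
active variables divided by the number of observations. A change of variables
shows that this ratio is in turn close to a Lipschitz function, which hardly
varies on the segment. We never have to ask which variables enter or leave.

Section~\ref{sec:setting} fixes the model and states the theorem.
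Section~\ref{sec:exact} derives the exact formula for the residual, and
sec.~\ref{sec:random} completes the proof. In sec.~\ref{sec:comparison} we
compare it with earlier arguments and show that some assumption on the design is
unavoidable. Section~\ref{sec:conclusion} concludes.

\section{Problem setting}\label{sec:setting}

\subsection{Linear measurements and LASSO}

We observe $A\in\R^{M\times N}$ and $y=A\hat x+\xi$, and put $\alpha=M/N$. The
rows of $A$ are $a_\mu$, its columns are $A_i$, and $\|\cdot\|$ is the Euclidean
norm. Our assumptions are the following.
\begin{itemize}
\item The rows are independent with law $\mathcal N(0,\Sigma/N)$, where $\Sigma$
is positive definite and $\Sigma_{ii}\le1$.
\item The noise $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and
$\sigma>0$.
\item The signal is deterministic and $\hat x^\T\Sigma\hat x\le bN$ for a
constant $b$.
\end{itemize}
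The ensemble of~\cite{OK} has $\Sigma=I$, $\alpha<1$ and an independent
Bernoulli--Gaussian signal. It is covered by conditioning on the signal, which
obeys the last bound for a suitable $b$ except with exponentially small
probability.

For $\lambda>0$, the LASSO estimator and its residual are
\[
x=\argmin_{v\in\R^N}\Big\{\frac12\|y-Av\|^2+\lambda\|v\|_1\Big\},
\qquad r=y-Ax .
\]
Let $K$ be the number of nonzero, or active, components of $x$, and let
$\tilde A$ consist of the corresponding columns. We write
\[
\rho=\frac KN,\qquad \kappa=1-\frac KM=\frac{\alpha-\rho}{\alpha}.
\]

\subsection{Leave-one-out error and its approximations}

The symbol $\bs\mu$ marks the removal of observation $\mu$, so $x^{\bs\mu}$ is
the LASSO estimator for $(A_{\bs\mu},y_{\bs\mu})$ with the same $\lambda$. The
LOO residuals and the LOO error (LOOE) are
\[
d_\mu=y_\mu-a_\mu\cdot x^{\bs\mu},\qquad
\eL=\frac1{2M}\sum_{\mu=1}^M d_\mu^2 .
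\]
Let $u_\mu^\T$ be row $\mu$ of $\tilde A$, and let
$\chi^{\bs\mu}=(\tilde A_{\bs\mu}^\T\tilde A_{\bs\mu})^{-1}$ be the
susceptibility matrix. The main result of~\cite{OK} approximates $\eL$ by the
first of the following quantities. The second is its large-size form:
\begin{equation}\label{eq:app}
\epsilon_{\rm app1}=\frac1{2M}\sum_{\mu=1}^M
\big(1+u_\mu^\T\chi^{\bs\mu}u_\mu\big)^2r_\mu^2,
\qquad
\epsilon_{\rm app2}=\Big(\frac{\alpha}{\alpha-\rho}\Big)^2\frac{\|r\|^2}{2M}.
\end{equation}
The quadratic form is read as zero when $K=0$.

\subsection{Statement of the result}

\begin{theorem}\label{thm}
Fix $\lambda,\sigma,b,D>0$ and a compact subset of $(0,\infty)$ containing
$\alpha$. There is a constant $C$, depending only on these, such that the
following holds for $M\ge C$ with probability at least $1-CM^{-D}$. We have
$\rho<\alpha$, every $\chi^{\bs\mu}$ exists, and
\[
|\eL-\epsilon_{\rm app1}|+|\eL-\epsilon_{\rm app2}|
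\le C\,\frac{\log^5M}{\sqrt M}.
\]
The same bound holds for
\[
\max_\mu\big|d_\mu-(1+u_\mu^\T\chi^{\bs\mu}u_\mu)\,r_\mu\big|
\quad\text{and}\quad
\max_\mu\Big|1+u_\mu^\T\chi^{\bs\mu}u_\mu-\frac{\alpha}{\alpha-\rho}\Big| .
\]
\end{theorem}

\section{Exact formula for leave-one-out residuals}\label{sec:exact}

In this section $A$ is fixed and $y$ is an arbitrary point of $\R^M$. We assume
general position: for every $w\in\R^M$, the columns with $|A_i\cdot w|=\lambda$
are linearly independent, and likewise for each $A_{\bs\mu}$. This holds almost
surely because $A$ has a density. Indeed, any $M$ or fewer columns are
independent, any $M$ equations $A_i\cdot w=\pm\lambda$ determine $w$, and a
further column satisfies such an equation with probability zero.

\subsection{Revisiting the optimality conditions}

Write $m(y)=Ax(y)=y-r(y)$ for the fit, and $H(y)$ for the orthogonal projector
onto the span of the active columns. Its diagonal entries
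$H_{\mu\mu}\in[0,1]$ are the leverages. The next lemma is
standard~\cite{TT,Tib13}, and we recall its proof.

\begin{lemma}\label{lem:geo}
The minimizer $x(y)$ is unique and $H(y)$ has rank $K(y)$. The maps $m$ and $r$
are $1$-Lipschitz and vanish at $0$. For each $s\in\{0,\pm1\}^N$, the cell
$R_s=\{y:\sgn x(y)=s\}$ is convex, $H$ is constant on it, and $m$ is affine on it
with linear part $H$.
\end{lemma}

\begin{proof}
A vector $x$ with residual $r=y-Ax$ is a minimizer if and only if
\begin{equation}\label{eq:kkt}
\|A^\T r\|_\infty\le\lambda,\qquad
A_i\cdot r=\lambda\sgn x_i\quad\text{whenever }x_i\ne0 .
\end{equation}
Consequently
\begin{equation}\label{eq:vi}
(y-r)\cdot(w-r)=x\cdot A^\T w-\lambda\|x\|_1\le0
\qquad\text{whenever }\|A^\T w\|_\infty\le\lambda .
\end{equation}
For minimizers at $y$ and $y'$, adding two instances of \eqref{eq:vi} gives
$(m-m')\cdot(r-r')\ge0$. Hence $\|m-m'\|^2+\|r-r'\|^2\le\|y-y'\|^2$, so $m$ and
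$r$ are unique and $1$-Lipschitz. Every minimizer is supported on the columns
with $|A_i\cdot r|=\lambda$. These are independent, which gives uniqueness and
the rank. Clearly $x(0)=0$. For fixed signs $s$, conditions \eqref{eq:kkt} are
preserved by convex combinations of $(y,x)$. Solving their equalities gives
$m=Hy-\lambda\tilde A(\tilde A^\T\tilde A)^{-1}\tilde s$, where $\tilde s$ lists
the nonzero signs.
\end{proof}

Note that $H_{\mu\mu}=u_\mu^\T(\tilde A^\T\tilde A)^{-1}u_\mu$ and
$\tilde A_{\bs\mu}^\T\tilde A_{\bs\mu}=\tilde A^\T\tilde A-u_\mu u_\mu^\T$. By
the Sherman--Morrison identity, $\chi^{\bs\mu}$ exists when $H_{\mu\mu}<1$, and
then
\begin{equation}\label{eq:sm}
1+u_\mu^\T\chi^{\bs\mu}u_\mu=\frac1{1-H_{\mu\mu}} .
\end{equation}

\subsection{Integrating the leverage}

Let $e_\mu$ be the $\mu$th coordinate vector of $\R^M$.

\begin{lemma}\label{lem:int}
For every $y$ and $\mu$,
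\begin{equation}\label{eq:int}
r_\mu(y)=\int_0^{d_\mu}\big(1-H_{\mu\mu}(y-te_\mu)\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
For the data $y-d_\mu e_\mu$, the vector $x^{\bs\mu}$ makes the $\mu$th square in
the objective vanish and minimizes the sum of all other terms. It is therefore
the minimizer, and $r_\mu(y-d_\mu e_\mu)=0$. The cells divide the line
$t\mapsto y-te_\mu$ into finitely many intervals. On each of them the continuous
function $r_\mu(y-te_\mu)$ is affine with slope $-(1-H_{\mu\mu})$. Integrate from
$0$ to $d_\mu$.
\end{proof}

Replacing a response by its LOO prediction is the device of Craven and
Wahba~\cite{CW}. It was used in~\cite{Wang} to rederive $\epsilon_{\rm app1}$
heuristically, and the piecewise linear path in one response was studied by
Lei~\cite{Lei}. What remains is to prove that the integrand in \eqref{eq:int} is
nearly constant.

\section{Analysis on the random observation matrix}\label{sec:random}

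\subsection{Conventions and rough bounds}

From now on $M$ is large, and $c,C,C_0,C_1$ are positive constants that depend
only on the parameters fixed in Theorem~\ref{thm}. An event holds with high
probability (w.h.p.) if it fails with probability $O(M^{-D})$. Apart from
textbook Gaussian and Bernstein tail bounds, we quote two facts. Neither is a
statement about LASSO or CV.
\begin{itemize}
\item[(F1)] If $B\sim{\rm Beta}(p,q)$, then
$\Prob(|B-\E B|>\delta)\le2e^{-2(p+q+1)\delta^2}$ for all $\delta>0$~\cite{MA}.
\item[(F2)] Let $X\in\R^{n\times N}$ have independent $\mathcal N(0,\Sigma)$ rows
with $\Sigma_{ii}\le1$. With probability at least $1-Ce^{-cn}$, for universal
$c$ and $C$, all $v\in\R^N$ satisfy~\cite[Theorem 1]{RWY}
\[
\tfrac14\|\Sigma^{1/2}v\|\le\frac{\|Xv\|}{\sqrt n}
+9\sqrt{\frac{\log N}{n}}\,\|v\|_1 .
\]
\end{itemize}
We first check that the segments in \eqref{eq:int} are not too long and that the
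residual is not too small.

\begin{lemma}\label{lem:rough}
Let $L=C_0\log M$ with $C_0$ large enough. Then w.h.p.
\[
\|y\|+\|\xi\|\le C\sqrt M,\qquad \max_\mu|d_\mu|\le L,\qquad
\|r\|\ge c\sqrt M/L .
\]
\end{lemma}

\begin{proof}
The pairs $(y_\mu,\xi_\mu)$ are independent centered Gaussian vectors with
bounded covariance, and $\E y_\mu\xi_\mu=\sigma^2$. By Bernstein's inequality,
the first bound and $y\cdot\xi\ge M\sigma^2/2$ hold outside an event of
probability $Ce^{-cM}$.

Comparing the objective at $x^{\bs\mu}$ and at $0$ gives
$\|A_{\bs\mu}x^{\bs\mu}\|\le2\|y\|$ and $\|x^{\bs\mu}\|_1\le\|y\|^2/(2\lambda)$.
By (F2) for $X=\sqrt NA_{\bs\mu}$, outside an event of probability $Ce^{-cM}$,
\[
\tau_\mu^2:=\sigma^2+\frac1N\|\Sigma^{1/2}(x^{\bs\mu}-\hat x)\|^2\le C_1\log M .
\]
Given the other observations, $d_\mu\sim\mathcal N(0,\tau_\mu^2)$. Thus
$\Prob(|d_\mu|>L)\le Ce^{-cM}+2M^{-C_0^2/(2C_1)}$. Taking
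$C_0^2\ge2C_1(D+1)$ and summing over $\mu$ proves the second bound.

Given $\xi$, each $A_i\cdot\xi$ is centered Gaussian with variance at most
$\|\xi\|^2/N$, so $\|A^\T\xi\|_\infty\le L$ w.h.p. We may then use
$w=\lambda\xi/L$ in \eqref{eq:vi}, and obtain
\[
\frac{\lambda M\sigma^2}{2L}\le y\cdot w\le r\cdot(y+w)\le C\sqrt M\,\|r\| .
\qedhere
\]
\end{proof}

\subsection{Rotation and dilation}

The leverage jumps from cell to cell. We compare it with the continuous function
\[
h(z)=\frac{(z-A\hat x)\cdot m(z)}{M\sigma^2},\qquad z\in\R^M .
\]
Since $m$ is $1$-Lipschitz and $\|m(z)\|\le\|z\|$, we have
\begin{equation}\label{eq:lip}
|h(y-te_\mu)-h(y)|\le\frac{|t|\,\big(\|\xi\|+\|y-te_\mu\|\big)}{M\sigma^2}.
\end{equation}

\begin{lemma}\label{lem:key}
Fix $\mu$ and $0<\delta\le1/2$. Each of the inequalities
\begin{equation}\label{eq:key}
\Big|H_{\mu\mu}(y)-\frac{K(y)}M\Big|\le\delta,\qquad
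\Big|\frac{K(y)}M-h(y)\Big|\le\delta\Big(2+\frac{\|y\|^2}{2M\sigma^2}\Big)
\end{equation}
fails with probability at most $2e^{-M\delta^2}$.
\end{lemma}

\begin{proof}
\emph{Rotation.} For an orthogonal $M\times M$ matrix $O$, the data $(OA,Oy)$
have the same law and the same minimizer as $(A,y)$, and their projector is
$OHO^\T$. Take $O$ Haar distributed and independent of the data. It follows that,
given $K$, the leverage is distributed as the squared length of the projection of
a uniform unit vector onto a $K$-dimensional subspace. This law is
${\rm Beta}(K/2,(M-K)/2)$, with mean $K/M$, or a point mass at $K/M$ if
$K\in\{0,M\}$. Now use (F1).

\emph{Dilation.} Condition on $A$ and let $\theta>-1$. By \eqref{eq:kkt}, the data
$y+\theta m(y)$ have minimizer $(1+\theta)x(y)$, with unchanged residual. So
$y\mapsto y+\theta m(y)$ maps each cell onto itself, the inverse being the same
map with $1+\theta$ replaced by its reciprocal. On a cell the map is affine, with
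determinant $\det(I+\theta H)=(1+\theta)^K$. Let $p$ be the density of
$\mathcal N(A\hat x,\sigma^2I)$. Changing variables in each cell gives
\begin{equation}\label{eq:dil}
1=\int(1+\theta)^{K(y)}p\big(y+\theta m(y)\big)\,dy
=\E\exp\Big(K\log(1+\theta)-\theta Mh-\frac{\theta^2\|m\|^2}{2\sigma^2}\Big).
\end{equation}
By Markov's inequality, the exponent exceeds $M\delta^2$ with probability at most
$e^{-M\delta^2}$. Take $\theta=\pm\delta$, for which
$\log(1+\theta)\ge\theta-\delta^2$. Outside the two exceptional events,
\[
\delta\,|K-Mh|\le\delta^2\Big(M+K+\frac{\|m\|^2}{2\sigma^2}\Big).
\]
Since $K\le M$ and $\|m\|\le\|y\|$, this is the second inequality.
\end{proof}

The rotation is Bellec's argument~\cite[Proposition 2.1]{BelI}. The dilation is
the change of variables behind Steiner's formula, from which McCoy and
Tropp~\cite{MT} obtained concentration of the intrinsic volumes of cones. The
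first derivative of \eqref{eq:dil} at $\theta=0$ is the known formula for the
degrees of freedom of LASSO~\cite{ZHT,TT}. The second is a case of the
second-order Stein identity, which Bellec and Zhang~\cite{BZ} used to bound the
variance of $K$.

\subsection{Proof of Theorem~\ref{thm}}

Take $L$ from Lemma~\ref{lem:rough} and put $\delta=2L/(\sigma\sqrt M)$.

\paragraph{Step 1: Most of each segment is good.}
Let $\mathcal B_\mu$ be the set of pairs $(A,z)$ for which \eqref{eq:key} fails
with $z$ in place of $y$. Then
$\Prob((A,y)\in\mathcal B_\mu)\le4e^{-4L^2/\sigma^2}$. For fixed $t$, the law of
$(A,y-te_\mu)$ has density $\exp(-t\xi_\mu/\sigma^2-t^2/(2\sigma^2))$ relative to
that of $(A,y)$. This density has second moment $e^{t^2/\sigma^2}$, so by the
Cauchy--Schwarz inequality
\[
\Prob\big((A,y-te_\mu)\in\mathcal B_\mu\big)\le2e^{-3L^2/(2\sigma^2)}
\qquad(|t|\le L).
\]
By Fubini's theorem, the set
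$J_\mu=\{t\in[-L,L]:(A,y-te_\mu)\in\mathcal B_\mu\}$ has expected Lebesgue
measure at most $4Le^{-3L^2/(2\sigma^2)}$. These bounds decay faster than any
power of $M$. Markov's inequality and a union bound show that w.h.p.
\[
0\notin J_\mu\quad\text{and}\quad|J_\mu|\le\delta\qquad\text{for all }\mu .
\]
The rest is deterministic, on this event and that of Lemma~\ref{lem:rough}.

\paragraph{Step 2: The integrand is almost constant.}
For $t\in[-L,L]\setminus J_\mu$, apply \eqref{eq:key} at $y-te_\mu$, then
\eqref{eq:lip}, then \eqref{eq:key} at $y$:
\[
H_{\mu\mu}(y-te_\mu)=h(y-te_\mu)+O(\delta)=h(y)+O(\delta)
=\frac{K(y)}M+O(\delta).
\]
For $t\in J_\mu$, the numbers $H_{\mu\mu}(y-te_\mu)$ and $K(y)/M$ differ by at
most $1$. Since $|d_\mu|\le L$, Lemma~\ref{lem:int} gives
\begin{equation}\label{eq:main}
|r_\mu-\kappa\,d_\mu|\le CL\delta\qquad\text{for all }\mu .
\end{equation}

\paragraph{Step 3: Division.}
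As in~\cite{BelS}, a lower bound on the residual keeps $K$ away from $M$. By
Lemma~\ref{lem:rough} and \eqref{eq:main},
\[
c/L\le\max_\mu|r_\mu|\le\kappa L+CL\delta .
\]
Since $L^2\delta\to0$, this gives $\kappa\ge c/L^2$ with a smaller $c$. Let
$k_\mu$ be either $\kappa$ or $1-H_{\mu\mu}(y)$. The two choices differ by at most
$\delta$, so both satisfy $k_\mu\ge c/L^2$ and
$|r_\mu-k_\mu d_\mu|\le CL\delta$. In particular $\rho<\alpha$ and
$\chi^{\bs\mu}$ exists. Dividing, and using $|d_\mu|\le L$ again, we obtain
\[
\Big|d_\mu-\frac{r_\mu}{k_\mu}\Big|\le CL^3\delta,\qquad
\Big|d_\mu^2-\frac{r_\mu^2}{k_\mu^2}\Big|\le CL^4\delta,\qquad
\Big|\frac1{1-H_{\mu\mu}}-\frac1\kappa\Big|\le CL^4\delta .
\]
By \eqref{eq:sm}, the sum $\frac1{2M}\sum_\mu r_\mu^2/k_\mu^2$ equals
$\epsilon_{\rm app1}$ for $k_\mu=1-H_{\mu\mu}$, and it equals
$\epsilon_{\rm app2}$ for $k_\mu=\kappa$. As
$L^4\delta=O(M^{-1/2}\log^5M)$, the theorem is proved. \qed

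\subsection{LOOE and mean squared error}

Obuchi and Kabashima also identify the LOOE with half the sum of the mean squared
error and the noise variance. The corresponding property of
$\epsilon_{\rm app2}$ is known under various hypotheses~\cite{BEM,MM,CMW,BelO}.
It is not needed for Theorem~\ref{thm}, but it follows from the same estimates.

\begin{corollary}\label{cor}
Let $\tau^2=\sigma^2+\|\Sigma^{1/2}(x-\hat x)\|^2/N$. Under the assumptions of
Theorem~\ref{thm}, $\eL-\tau^2/2\to0$ in probability as $M\to\infty$.
\end{corollary}

\begin{proof}
Take $D=1$. Append an independent observation $\nu=M+1$ and mark the enlarged
system by primes. The estimates above hold w.h.p.\ for both systems, and all
error bounds for random variables below are meant w.h.p. The LOO residual of the
new observation is $d=\tau Z$, where $Z\sim\mathcal N(0,1)$ is independent of
$(A,y)$. Each of $d$, $\xi_\nu$ and $y_\nu$ is $O(L)$.

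At $z=y'-de_\nu$ the enlarged system has minimizer $x$ and residual $(r,0)$.
Hence $\|r'\|=\|r\|+O(L)$ and
\[
(M+1)\sigma^2h'(z)=M\sigma^2h(y)+(\xi_\nu-d)(y_\nu-d).
\]
With \eqref{eq:lip} and \eqref{eq:key}, this gives $\kappa'=\kappa+O(\delta)$. So
$r'_\nu=\kappa\tau Z+O(L\delta)$ by \eqref{eq:main}.

By \eqref{eq:kkt}, a residual vanishes only if the data do. By rotation
invariance, $r'/\|r'\|$ is therefore uniform on the sphere. Let $G$ be the length
of an independent standard Gaussian vector in $\R^{M+1}$, so that
$G=\sqrt M+O(L)$. Then $Z'=Gr'_\nu/\|r'\|$ is exactly $\mathcal N(0,1)$. Using
$\|r\|\ge c\sqrt M/L$, we get
\[
Z'=WZ+O(L^4/\sqrt M),\qquad W=\kappa\tau\sqrt M/\|r\| .
\]
Here $W$ is independent of $Z$. Comparing $\E\cos(sZ')$ with $\E\cos(sWZ)$ gives
$\E e^{-s^2W^2/2}=e^{-s^2/2}+O(L^4/\sqrt M)$ for $s=1$ and $s=\sqrt2$. Thus
\[
\E\big(e^{-W^2/2}-e^{-1/2}\big)^2=O(L^4/\sqrt M),
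\]
and $W^2-1=O_{\Prob}(L^2M^{-1/4})$. Finally,
$\tau^2/2=W^2\epsilon_{\rm app2}$, while w.h.p.\ $\eL\le L^2$ and
$\epsilon_{\rm app2}=\eL+o(1)$.
\end{proof}

For the ensemble of~\cite{OK}, the limit of the mean squared error was determined
by Bayati and Montanari~\cite{BM}, so Corollary~\ref{cor} also identifies the
limit of the LOOE. We do not reprove their theorem, and nothing above uses it.

\section{Comparison with earlier work}\label{sec:comparison}

\subsection{Ingredients of the proofs}

For LASSO without a ridge term, the shortest earlier route to \eqref{eq:app} that
we know has four parts.
\begin{enumerate}
\item The limits of the mean squared error and the residual are found through a
system of fixed-point equations~\cite{BM,MM,CMW}.
\item The limit of $K/M$ is found by a further analysis, because $K$ is
discontinuous~\cite{MM,CMW}.
\item The effect of deleting a row is bounded through local quadratic growth of
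the objective~\cite{ZJ}.
\item The leverages are compared with $K/M$ by rotation~\cite{BelI}.
\end{enumerate}
Our proof keeps the fourth part. The integral \eqref{eq:int} and the identity
\eqref{eq:dil}, supported by the rough bounds of Lemma~\ref{lem:rough}, replace
the other three. In contrast with the proofs for strongly convex
penalties~\cite{AZRM,Lin,BelI,BelII}, we bound neither $\|x-x^{\bs\mu}\|$ nor the
norm of an inverse Hessian. This is why we need no ridge term and no lower bound
on the spectrum of $\Sigma$.

The longer arguments give other things in return. The papers
\cite{Lin,BelI,BelII} treat more general losses and noise, with fewer logarithms,
and the convergence in~\cite{ZJ} is uniform on compact intervals of $\lambda$.
Our constants are uniform on such intervals and $D$ is arbitrary. Thus
Theorem~\ref{thm} holds simultaneously on any deterministic grid of polynomially
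many values in such an interval, which covers the usual way of tuning $\lambda$.

\subsection{Failure for arbitrary matrices}

The cavity derivation in~\cite{OK} starts from the scaling
$A_{\mu i}=O(N^{-1/2})$ and specifies the Gaussian ensemble only later. The
scaling alone is not sufficient. Let the first two rows of $A$ equal
$N^{-1/2}(2,1,\dots,1)$ and let all other rows vanish. Let $\hat x$ have
$\lfloor N/2\rfloor$ entries equal to $2$ and the others zero, and take
$\lambda=3$. Then $y_1/\sqrt N$ and $y_2/\sqrt N$ tend to $1$, and only the first
variable can be active. Write it as $x_1=N\zeta/2$.

In the limit, the full fit minimizes $(1-\zeta)^2+\frac32|\zeta|$, so
$\zeta=1/4$. For $\mu=1,2$ we have $H_{\mu\mu}=1/2$, and the formula predicts a
LOO residual of $\frac32\sqrt N$ to leading order. The true LOO fit minimizes
$\frac12(1-\zeta)^2+\frac32|\zeta|$, so $\zeta=0$ and $d_\mu/\sqrt N\to1$. The
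other rows contribute equally to both errors. For fixed $\alpha$, therefore,
$\epsilon_{\rm app1}-\eL\to5/(4\alpha)$ in probability.

\section{Conclusion}\label{sec:conclusion}

We proved both formulas of Obuchi and Kabashima for the LOOE of LASSO, term by
term and with a rate. The theorem contains their random model and extends it to
correlated Gaussian columns and to signals that need not be sparse. The formulas
survive changes of the active set because the leverage depends, to leading order,
only on the size of that set, and the size is tied to a Lipschitz function of the
data.

Their second type of LOOE, based on a least-squares refit on the active set, is
outside the theorem, and they found that the analogous formulas fail for it. The
refit is discontinuous in $y$, so the proof of \eqref{eq:int} does not apply. Our
argument also relies on rotation invariance and on the density of the noise. It
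makes no claim about non-Gaussian designs or noiseless measurements.

\end{document}
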